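\documentclass[twoside]{article}

\usepackage{amsfonts,amsmath,amsthm,bbm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbbm 1}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Differential Privacy of Switching Times via a Power Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A worker in a federated piecewise deterministic sampler reveals random switching times whose intensity depends on its data. Bierkens and Duncan showed that such a time is differentially private if the intensity is at least $\rho$ and one observation changes it by at most $K$. We give a simpler proof, with the same constants. One application of the chain rule shows that the times $\tau$ and $\tilde\tau$ for neighbouring data sets satisfy $\P(\tau\in S)^\gamma\le\gamma^2\,\P(\tilde\tau\in S)$, where $\gamma=1+K/\rho$, and the theorem follows by taking a tangent line. A refinement of the calculation gives the optimal guarantee, $\delta=\frac{K}{K+2\rho}e^{-\rho\varepsilon/K}$ for every $\varepsilon\ge0$.
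\end{abstract}

\section{Introduction}

Federated Piecewise Deterministic Monte Carlo, introduced by Bierkens and Duncan \cite{BD22}, samples from a posterior distribution whose data are held by several workers. Each worker proposes a time at which the velocity of the sampler should change, and the earliest proposal is carried out. The proposals depend on the data, so one needs to know how much they disclose. Theorem~5.1 of \cite{BD22} answers this for a single switching time, in terms of $(\varepsilon,\delta)$-differential privacy \cite{DKM06}.

The proof in \cite{BD22}, which is the only one we know of, is a truncation argument. The likelihood ratio of two switching times may be unbounded, so a cut-off time is chosen. A first lemma controls the ratio before the cut-off, a tail estimate controls the probability of passing it, and a second lemma combines the two regimes. A further calculation turns the result into a condition on the refreshment rate.

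Among other works, the closest is that of Awan and Rao \cite[Theorem~10]{AR23} on the running time of a rejection sampler. They treat \emph{constant} intensities, for which the likelihood ratio is monotone. The Neyman--Pearson lemma then reduces the problem to half-lines, where the two tail probabilities are powers of one another, and privacy parameters are read off from tangent lines, following \cite{DRS22}. This reduction is not available when the intensities vary in time. In discrete time, Cohen and Lyu \cite{CL23} analyse private tests run until a prescribed number of successes, by a mixture decomposition and a tail bound. For the privacy of Markov chain Monte Carlo more generally, see \cite{BJRD25}.

Bounding a power of one probability by another is also familiar from R\'enyi differential privacy. Mironov \cite[Propositions~10 and~3]{Mir17} derives such an inequality from a finite R\'enyi divergence and converts it into an $(\varepsilon,\delta)$ guarantee. The idea of passing through a power inequality is thus taken from \cite{Mir17,AR23}. What we add is a direct derivation of that inequality for time-varying intensities.

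This note contains (i) a proof of the theorem of Bierkens and Duncan that needs no cut-off, no tail estimate, no splitting of the event and no auxiliary lemma; and (ii) as a separate by-product, the smallest $\delta$ valid under its hypotheses. Section~\ref{sec:times} fixes notation. The theorem and its complete proof are in Section~\ref{sec:main}. The optimal $\delta$ is stated in Section~\ref{sec:optimal} and derived in the Appendix.

\section{Switching times}
\label{sec:times}

Let $\lambda(x,v)$ and $\tilde\lambda(x,v)$ be the intensities of one worker under two data sets that differ in one observation. Fix the current state $(x,v)$, let $\phi$ be the deterministic flow, and abbreviate $\lambda(t)=\lambda(\phi(t;x,v))$. As usual, this function is taken to be locally integrable. The proposed switching time $\tau$ has survival function
\[ G(t)=\P(\tau\ge t)=\exp\left(-\int_0^t\lambda(s)\,ds\right) \]
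and density $\lambda G$. Define $\tilde\lambda(t)$, $\tilde\tau$ and $\tilde G$ in the same way from the second data set. Differential privacy with parameters $(\varepsilon,\delta)$ requires of every such pair that
\begin{equation}\label{eq:dp}
\P(\tau\in S)\le e^\varepsilon\,\P(\tilde\tau\in S)+\delta\qquad\text{for all measurable }S\subset[0,\infty).
\end{equation}
We assume that there are constants $\rho,K>0$ such that, at every state,
\begin{equation}\label{eq:hyp}
\lambda,\tilde\lambda\ge\rho\qquad\text{and}\qquad|\lambda-\tilde\lambda|\le K.
\end{equation}

\begin{remark}\label{rem:hyp}
In \cite{BD22}, $\rho$ is a refreshment rate that the worker adds whatever its data, so it bounds both intensities. The statement there displays only $\lambda\ge\rho$, but its proof also uses $\tilde\lambda\ge\rho$, to bound $\lambda/\tilde\lambda$. Appendix~\ref{app:one-sided} shows that the theorem is false in general without this second bound, and that our argument can do without it when $\rho\ge2K$. The restriction $K>1$ made in \cite{BD22} is not needed.
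\end{remark}

\section{Differential privacy}

\subsection{The theorem of Bierkens and Duncan}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~5.1]{BD22}}]\label{thm:main}
Under~\eqref{eq:hyp}, the guarantee~\eqref{eq:dp} holds in each of the following cases:
\begin{itemize}
\item[(a)] $\varepsilon>\log\left(1+\frac K\rho\right)$ and $\delta=\exp\left(-\frac\rho K\left[\varepsilon-\log\left(1+\frac K\rho\right)\right]\right)$;
\item[(b)] $\varepsilon,\delta>0$ and $\rho\ge K\left(1+\log(1/\delta)\right)/\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\gamma=1+K/\rho$. By~\eqref{eq:hyp} we have $\lambda\le\gamma\tilde\lambda$ and $\tilde\lambda\le\gamma\lambda$, and the latter gives $G^\gamma\le\tilde G$. The function $p(t)=\P(\tau\in S,\,\tau\ge t)$ is absolutely continuous, with $p\le G$ and $p'=-\1_S\lambda G$ almost everywhere. Integrating $-(p^\gamma)'$ over $[0,\infty)$ gives
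\begin{equation}\label{eq:power}
\P(\tau\in S)^\gamma=\gamma\int_Sp^{\gamma-1}\lambda G\,dt\le\gamma\int_S\lambda G^\gamma\,dt\le\gamma^2\int_S\tilde\lambda\tilde G\,dt=\gamma^2\,\P(\tilde\tau\in S).
\end{equation}
The convex function $z^\gamma$ lies above its tangent at $\delta$, so $z^\gamma\ge\gamma\delta^{\gamma-1}(z-\delta)$ for $z\ge0$. Taking $z=\P(\tau\in S)$ and using~\eqref{eq:power},
\begin{equation}\label{eq:linear}
\P(\tau\in S)\le\gamma\delta^{-K/\rho}\,\P(\tilde\tau\in S)+\delta.
\end{equation}
The factor $\gamma\delta^{-K/\rho}$ equals $e^\varepsilon$ in case~(a). It is at most $e^\varepsilon$ in case~(b), because $\gamma\le e^{K/\rho}$.
\end{proof}

The comparison of the intensities through $\gamma$ is shared with \cite{BD22}. The rest of that argument is replaced by the trivial bound $p\le G$. The density $\lambda G$ need not be dominated by any multiple of $\tilde\lambda\tilde G$, but $\lambda G^\gamma$ is, and raising the probability to the power $\gamma$ supplies the missing factor $G^{\gamma-1}$.

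\begin{remark}
Inequality~\eqref{eq:power} is not an instance of the R\'enyi bound in \cite{Mir17}. The exponent $\gamma$ corresponds to the divergence of order $\alpha=1+\rho/K$. For $\lambda\equiv\rho$ and $\tilde\lambda\equiv\rho+K$ that divergence is infinite, since its integrand $(\lambda G)^\alpha(\tilde\lambda\tilde G)^{1-\alpha}$ is a positive constant.
\end{remark}

\begin{example}[Zig-Zag Sampler]
A Zig-Zag worker reports a time together with the coordinate $i\in\{1,\dots,d\}$ whose velocity is to be flipped. Suppose that each pair of coordinate intensities $\lambda_i,\tilde\lambda_i$ satisfies~\eqref{eq:hyp}, and let $G,\tilde G$ correspond to the total intensities. For $S\subset[0,\infty)\times\{1,\dots,d\}$, replace $\1_S\lambda$ in the proof by $\sum_i\1_S(t,i)\lambda_i(t)$, and likewise for $\tilde\lambda$. The inequalities $\lambda_i\le\gamma\tilde\lambda_i$ and $\tilde\lambda_i\le\gamma\lambda_i$ are preserved by summation, so Theorem~\ref{thm:main} holds for the whole message with the same $\varepsilon$ and $\delta$.
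\end{example}

\subsection{Optimal privacy parameters}
\label{sec:optimal}

Using the best constant in place of $\gamma^2$ in~\eqref{eq:power} leads to the following result.

\begin{theorem}\label{thm:sharp}
Under~\eqref{eq:hyp}, the guarantee~\eqref{eq:dp} holds for every $\varepsilon\ge0$ with
\[ \delta=\frac{K}{K+2\rho}\exp\left(-\frac{\rho\varepsilon}{K}\right). \]
For each $\rho$, $K$ and $\varepsilon$, no smaller $\delta$ is valid for all pairs of intensities satisfying~\eqref{eq:hyp}.
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. As an illustration, take $\varepsilon=1$ and $\delta=10^{-5}$. Theorem~\ref{thm:main}(b) asks for a refreshment rate of about $12.5K$, whereas $8.7K$ is enough by Theorem~\ref{thm:sharp}.

\section{Discussion}

The privacy of a switching time follows from the single inequality~\eqref{eq:power}, in which neither $\varepsilon$ nor $\delta$ appears. These parameters enter only through the choice of a tangent line. By Theorem~\ref{thm:sharp}, any improvement beyond the refined constant must use more about the model than~\eqref{eq:hyp}.

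Like the theorem in \cite{BD22}, these results concern one message from one worker. A run of the sampler involves many messages, and its privacy requires a composition argument in addition. We have not determined the optimal guarantee for a whole run.

\appendix

\section{Derivation of the optimal parameters}
\label{app:sharp}

Nothing in the appendices is needed for Theorem~\ref{thm:main}. We keep the notation $\gamma$ and $p$ from its proof, and now use the tangent inequality in full:
\begin{equation}\label{eq:tangent}
z\le\frac{z^\gamma}{\gamma a^{\gamma-1}}+\frac{\gamma-1}{\gamma}\,a\qquad(z\ge0,\ a>0).
\end{equation}

\begin{lemma}\label{lem:sharp}
Assume~\eqref{eq:hyp} and let $\theta=\gamma/(\gamma+1)$. Then, for every measurable $S\subset[0,\infty)$,
\[ \P(\tau\in S)^\gamma\le\gamma\theta^{\gamma-1}\,\P(\tilde\tau\in S). \]
\end{lemma}

\begin{proof}
The conditional probability $u=p/G\in[0,1]$ is locally absolutely continuous, with $u'=\lambda(u-\1_S)$. Hence, almost everywhere,
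\[ -(\tilde Gu^\gamma)'=\tilde Gu^{\gamma-1}\left[\tilde\lambda u+\gamma\lambda(\1_S-u)\right]. \]
Outside $S$ this is non-positive, since $\tilde\lambda\le\gamma\lambda$. On $S$, since $\lambda\le\gamma\tilde\lambda$, it is at most $\tilde\lambda\tilde G\,h(u)$, where
\[ h(z)=z^{\gamma-1}\left[z+\gamma^2(1-z)\right]. \]
For $z>0$ we have $h'(z)=\gamma(\gamma-1)z^{\gamma-2}[\gamma-(\gamma+1)z]$, so $h\le h(\theta)=\gamma\theta^{\gamma-1}$ on $[0,1]$. Thus
\[ -(\tilde Gu^\gamma)'\le\gamma\theta^{\gamma-1}\,\1_S\tilde\lambda\tilde G. \]
Integrate over $[0,\infty)$, noting that $\tilde Gu^\gamma$ equals $\P(\tau\in S)^\gamma$ at $0$ and vanishes at infinity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply~\eqref{eq:tangent} with $z=\P(\tau\in S)$ and $a=\theta e^{-\rho\varepsilon/K}$. By Lemma~\ref{lem:sharp},
\[ \P(\tau\in S)\le e^\varepsilon\,\P(\tilde\tau\in S)+\frac{\gamma-1}{\gamma+1}e^{-\rho\varepsilon/K}, \]
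and $(\gamma-1)/(\gamma+1)=K/(K+2\rho)$.

For optimality, let $T=\varepsilon/K$ and $\ell>0$, and take
\[ S=\bigcup_{j\ge0}\big[T+2j\ell,\ T+(2j+1)\ell\big),\qquad\lambda=\rho+K\1_S,\qquad\tilde\lambda=\rho+K(1-\1_S). \]
These intensities satisfy~\eqref{eq:hyp}, and they are functions of the position along the linear trajectory $x(t)=t$. We have $G(T)=e^\varepsilon\tilde G(T)=e^{-\rho\varepsilon/K}$. Each subsequent period of length $2\ell$ multiplies both $G$ and $\tilde G$ by $e^{-(K+2\rho)\ell}$. Summing the geometric series,
\[ \P(\tau\in S)-e^\varepsilon\,\P(\tilde\tau\in S)=e^{-\rho\varepsilon/K}\,\frac{e^{-\rho\ell}-e^{-(K+\rho)\ell}}{1-e^{-(K+2\rho)\ell}}, \]
which tends to $\frac K{K+2\rho}e^{-\rho\varepsilon/K}$ as $\ell\downarrow0$.
\end{proof}

\section{A lower bound on only one intensity}
\label{app:one-sided}

Here we justify Remark~\ref{rem:hyp}. Assume only that $\lambda\ge\rho$ and $|\lambda-\tilde\lambda|\le K$.

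Both parts of Theorem~\ref{thm:main} can then fail. Take $\rho=K=2$, $\lambda\equiv2$, $\tilde\lambda\equiv1/20$, $S=[0,1]$ and $\delta=1/2$. Case~(a) allows $e^\varepsilon=4$, and case~(b) allows $e^\varepsilon=2e$. For either choice the right-hand side of~\eqref{eq:dp} is at most $2e/20+1/2<0.78$, while the left-hand side is $1-e^{-2}>0.86$.

Both parts remain true, with unchanged constants, if $\kappa:=K/\rho\le1/2$. We still have $\tilde\lambda\le\gamma\lambda$, and now $\tilde\lambda\ge\lambda-K\ge(1-\kappa)\lambda$. The chain~\eqref{eq:power} therefore gives $\P(\tau\in S)^\gamma\le\frac{\gamma}{1-\kappa}\P(\tilde\tau\in S)$. By~\eqref{eq:tangent} with $a=\gamma\delta/\kappa$,
\[ \P(\tau\in S)\le\frac{(\kappa/\gamma)^\kappa}{1-\kappa}\,\delta^{-\kappa}\,\P(\tilde\tau\in S)+\delta. \]
Bernoulli's inequality and $\kappa\gamma\le1$ yield
\[ (\kappa/\gamma)^\kappa=(1-1/\gamma)^\kappa\le1-\kappa/\gamma\le1-\kappa^2=\gamma(1-\kappa). \]
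Hence~\eqref{eq:linear} holds, and cases~(a) and~(b) follow from it as before.

\end{document}
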